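# A Short Proof of the Performance Bound for Percentile Criterion Optimization in Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation**

- Lobo, Cousins, Petrik and Zick [1, 2] approximate the *percentile criterion* by a dynamic program built on Value at Risk (VaR).
- Their main result, Theorem 1 of [1], bounds the resulting loss by the largest one-step interquantile range, divided by $1-\gamma$.

**Contributions**

- A proof of this theorem from the definitions, by one telescoping sum and two pigeonhole steps. It covers every finite discounted MDP, every posterior, and randomized history-dependent policies.
- The same proof gives the sharper bound of the full version [2] for deterministic stationary policies. An example shows that the sharper bound fails for randomized policies.
- The asymptotic bound, Theorem 2 of [1], follows when the posterior is consistent and asymptotically normal.

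Theorems 3 and 4 of [1] concern the shape of ambiguity sets and are not treated here.

## Problem

**Notation:**

- $(\mathcal S,\mathcal A,P,r,p_0,\gamma)$: an MDP with $S$ states, $A$ actions, rewards $r(s,a,s')$ and discount $\gamma\in[0,1)$.
- $\tilde P=(\tilde p_{s,a})$: the transition probabilities, drawn once from the posterior. The rows may be dependent.
- $\rho(\pi,P)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t,s_{t+1})$: the return of policy $\pi$ in model $P$, with $s_0\sim p_0$.
- $\mathrm{VaR}_u[X]=\inf\{z:\mathbb P[X\le z]>u\}$, for $u\in(0,1)$.

**Percentile Criterion:** Given $\delta\in(0,1)$, the goal is a policy $\pi^\star$ whose return guarantee at confidence $1-\delta$ is as large as possible:

$$\max_{\pi\in\Pi}\ \mathrm{VaR}_\delta[\rho(\pi,\tilde P)].\tag{1}$$

In [1] the confidence constraint is written with a strict inequality. The bounds below hold for every policy in the class, so this convention does not affect them.

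**Existing results:** Behzadian et al. [3] bound the loss of a robust MDP by the span of its ambiguity sets, divided by $1-\gamma$. They assume that the sets have joint posterior mass at least $1-\delta$, with $\delta<1/2$. Lobo et al. [1, 2] replace the span by an interquantile range. Song, Wang and Zhou [4] study the corresponding quantile recursion for independent Dirichlet posteriors, including a lower-bound guarantee and asymptotic normality.

## Solution: The VaR Framework

For $\alpha\in(0,1)$, the operator of [1] is

$$(\mathcal T v)(s)=\max_{a\in\mathcal A}\ \mathrm{VaR}_\alpha\big[\tilde p_{s,a}^\top(r_{s,a}+\gamma v)\big].$$

**Two Elementary Properties**

1. *The operator has a unique fixed point.* Changing $v$ by at most $\varepsilon$ in each coordinate changes every random variable in brackets by at most $\gamma\varepsilon$. The same is then true of their quantiles, so $\mathcal T$ is a $\gamma$-contraction in the maximum norm.

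2. *Quantiles are tail thresholds:*
$$x\le \mathrm{VaR}_u[X]\iff \mathbb P[X\ge x]\ge 1-u.\tag{2}$$
Indeed, each side says that $\mathbb P[X\le z]\le u$ for all $z<x$. This allows $X$ to have atoms.

## Performance Error Bounds

- $\hat v$: the fixed point of $\mathcal T$.
- $\hat w_{s,a}=r_{s,a}+\gamma\hat v$: the vector of one-step values.
- $\hat\rho=p_0^\top\hat v$: the return reported by the VaR framework.
- $\mathcal K$: a set of $K$ state-action pairs outside which the policy never acts. One can take $K=SA$ for any policy, and $K=S$ for a deterministic stationary policy.

**Theorem 1: [Performance Error]** Let $\alpha,\eta\in(0,1)$. Let $\pi$ be a policy, possibly randomized and history-dependent, that acts within $\mathcal K$, and put $\beta=(1-\eta)/K$. Then

$$\mathrm{VaR}_\eta[\rho(\pi,\tilde P)]-\hat\rho\ \le\ \frac1{1-\gamma}\max_{s,a}\Big(\mathrm{VaR}_{1-\beta}[\tilde p_{s,a}^\top\hat w_{s,a}]-\mathrm{VaR}_\alpha[\tilde p_{s,a}^\top\hat w_{s,a}]\Big).\tag{3}$$

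*Proof.* Write the left side as $c/(1-\gamma)$. Along any trajectory, the sum $\sum_t\gamma^t\big(\gamma\hat v(s_{t+1})-\hat v(s_t)\big)$ telescopes to $-\hat v(s_0)$. Add the discounted rewards and take expectations, averaging the $t$-th term over $s_{t+1}$ first. For every model $P$, this gives

$$\rho(\pi,P)-\hat\rho=\mathbb E\sum_{t\ge0}\gamma^t\big(p_{s_t,a_t}^\top\hat w_{s_t,a_t}-\hat v(s_t)\big).\tag{4}$$

By (2), with posterior probability at least $1-\eta$, the left side of (4) is at least $c/(1-\gamma)$. Whenever this happens, some pair in $\mathcal K$ satisfies

$$\tilde p_{s,a}^\top\hat w_{s,a}-\hat v(s)\ge c,$$

because the weights $\gamma^t$ sum to $1/(1-\gamma)$. There are $K$ pairs, so one fixed pair $(s,a)$ satisfies this inequality with probability at least $\beta$. For that pair, (2) and $\hat v=\mathcal T\hat v$ give

$$c\ \le\ \mathrm{VaR}_{1-\beta}[\tilde p_{s,a}^\top\hat w_{s,a}]-\hat v(s)\ \le\ \mathrm{VaR}_{1-\beta}[\tilde p_{s,a}^\top\hat w_{s,a}]-\mathrm{VaR}_\alpha[\tilde p_{s,a}^\top\hat w_{s,a}].\qquad\blacksquare$$

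The bounds of Lobo et al. are special cases.

**Corollary 1: [The Bounds of Lobo et al.]** The inequality

$$\rho^\star-\hat\rho\ \le\ \frac1{1-\gamma}\max_{s,a}\Big(\mathrm{VaR}_{1-\alpha}[\tilde p_{s,a}^\top\hat w_{s,a}]-\mathrm{VaR}_\alpha[\tilde p_{s,a}^\top\hat w_{s,a}]\Big)\tag{5}$$

holds in each of the following settings.

- **(a)** $\delta\in(0,1)$, $\alpha=\delta/(2SA)$, $\Pi$ is arbitrary, and $\rho^\star=\mathrm{VaR}_\alpha[\rho(\pi^\star,\tilde P)]$. This is Theorem 1 of [1] as stated.
- **(b)** $\delta\in(0,2/3]$, $\alpha=\delta/(2SA)$, $\Pi$ is arbitrary, and $\rho^\star$ is the larger benchmark $\mathrm{VaR}_\delta[\rho(\pi^\star,\tilde P)]$.
- **(c)** $\delta\in(0,1/2)$, $\alpha=\delta/S$, $\Pi$ consists of deterministic stationary policies, and $\rho^\star=\mathrm{VaR}_\delta[\rho(\pi^\star,\tilde P)]$. Here the level $1-\alpha$ in (5) can be lowered to $1-(1-\delta)/S$, which is the bound in Theorem 3.4 of [2].

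*Proof.* Apply Theorem 1 with $(\eta,K)$ equal to $(\alpha,SA)$, $(\delta,SA)$ and $(\delta,S)$ respectively. In each case $\beta\ge\alpha$, and $\mathrm{VaR}_u$ is nondecreasing in $u$. $\blacksquare$

The posterior determines both sides of (5). The inequality therefore holds surely, and the qualifier "with probability at least $1-\delta$" in [1] can be dropped.

Identity (4) also shows that $\hat\rho$ is a valid guarantee when $\alpha\le\delta/S$. Let $\hat\pi$ be a deterministic policy that is greedy for $\hat v$. By (2), each of its $S$ residuals $\tilde p_{s,\hat\pi(s)}^\top\hat w_{s,\hat\pi(s)}-\hat v(s)$ is negative with probability at most $\alpha$. Hence $\rho(\hat\pi,\tilde P)\ge\hat\rho$ with probability at least $1-\delta$.

For the asymptotic bound, fix a sequence of data sets of size $N\to\infty$ and use the following notation.

- $\bar p_{s,a}$: the estimate of the true row $p^\star_{s,a}$.
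- $\Sigma_{s,a}$: the limiting covariance, written $I(p^\star_{s,a})^{-1}$ in [1]. It may be singular.
- $v^\star$: the optimal value function of the true MDP, with $w^\star_{s,a}=r_{s,a}+\gamma v^\star$.
- $\sigma_{s,a}^2=(w^\star_{s,a})^\top\Sigma_{s,a}w^\star_{s,a}$ and $\sigma_{\max}=\max_{s,a}\sigma_{s,a}$.
- $\Phi$: the standard normal distribution function.

**Theorem 2: [Asymptotic Performance Error]** Suppose that, for every $(s,a)$, $\bar p_{s,a}\to p^\star_{s,a}$ and $\sqrt N(\tilde p_{s,a}-\bar p_{s,a})$ converges in law to $\mathcal N(0,\Sigma_{s,a})$. Then $\hat w_{s,a}\to w^\star_{s,a}$, and in each setting of Corollary 1,

$$\limsup_{N\to\infty}\sqrt N(\rho^\star-\hat\rho)\ \le\ \frac{2\Phi^{-1}(1-\alpha)\,\sigma_{\max}}{1-\gamma}\ \le\ \frac{\sqrt{8\ln(1/\alpha)}\,\sigma_{\max}}{1-\gamma}.$$

In [1], $\sigma_{\max}$ is defined through $\hat w_{s,a}$, which depends on $N$. The constant used here is its limit. The proof is in Appendix A.

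## Comparison with Earlier Proofs

**What is borrowed.** Identity (4) is classical. It underlies potential-based reward shaping [5] and the performance difference lemma [6], and appears in batch RL in [7]. The quantile level $1-(1-\delta)/S$ comes from [2]. As I recall them, the proofs in [2, 3] compare value functions through a Bellman-residual bound and then make a probability estimate. The proof above streamlines that strategy. I did not have the appendices of those papers at hand, so the comparison below rests on their main texts and on this recollection.

**What is removed.** The analysis in [2] introduces two families of policy evaluation operators and their fixed points, one of which is random. The analysis in [3] needs a set of models with large posterior mass. The proof of Theorem 1 uses neither, and it needs no matrix inverse or norm estimate. It uses the operator $\mathcal T$ only once, for the inequality $\hat v(s)\ge\mathrm{VaR}_\alpha[\tilde p_{s,a}^\top\hat w_{s,a}]$. Since it never forms a Bellman equation for $\pi$, history-dependent policies require no extra work. I know of no shorter proof.

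**What is necessary.** One pigeonhole step contributes the factor $1/(1-\gamma)$, and the other contributes the divisor $K$. Neither can be improved in general.

**Proposition 1: [Sharpness]** Let $S\ge2$, $A\ge1$, $\gamma\in[0,1)$, $\eta\in(0,1)$, $\alpha\in(0,1/2]$ and $K=SA$.

1. There are an MDP, a posterior and a stationary randomized policy for which (3) fails whenever $\beta$ is replaced by some $\beta'\in(\beta,1)$.
2. If $\alpha<\eta$, there are an MDP and a posterior for which (3) is an equality with both sides positive.

The proof is in Appendix B. Taking $\eta=\delta$ in part 1 explains the restrictions in Corollary 1.

- The range $\delta\le2/3$ in (b) is exact, since $\delta/(2SA)>(1-\delta)/(SA)$ for larger $\delta$.
- Determinism in (c) cannot be dropped, since $(1-\delta)/S>(1-\delta)/(SA)$ when $A\ge2$. The preliminaries of [2] allow randomized policies, so its Theorem 3.4 needs this restriction. Theorem 1 of [1] is unaffected.

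## Appendix A: Proof of Theorem 2

Suppose $X_N$ converges in law to $X\sim\mathcal N(m,\sigma^2)$, where $\sigma\ge0$. Fix $u\in(0,1)$ and put $q=m+\sigma\Phi^{-1}(u)$. For every $\varepsilon>0$, the points $q\pm\varepsilon$ are not atoms of $X$, and

$$\mathbb P[X\le q-\varepsilon]<u<\mathbb P[X\le q+\varepsilon].$$

The same inequalities hold for $X_N$ when $N$ is large. Hence

$$\mathrm{VaR}_u[X_N]\to m+\sigma\Phi^{-1}(u).\tag{6}$$

The hypotheses give $\tilde p_{s,a}\to p^\star_{s,a}$ in probability, so (6) with $\sigma=0$ shows that $\mathcal Tv^\star\to v^\star$. By contraction,

$$(1-\gamma)\|\hat v-v^\star\|_\infty\le\|\mathcal Tv^\star-v^\star\|_\infty,$$

and therefore $\hat w_{s,a}\to w^\star_{s,a}$.

By Slutsky's theorem, $\sqrt N(\tilde p_{s,a}-\bar p_{s,a})^\top\hat w_{s,a}$ converges in law to $\mathcal N(0,\sigma_{s,a}^2)$. Apply (6) at levels $1-\alpha$ and $\alpha$ and subtract. The centering cancels, leaving

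$$\sqrt N\Big(\mathrm{VaR}_{1-\alpha}[\tilde p_{s,a}^\top\hat w_{s,a}]-\mathrm{VaR}_\alpha[\tilde p_{s,a}^\top\hat w_{s,a}]\Big)\to2z\sigma_{s,a},\qquad z=\Phi^{-1}(1-\alpha).$$

In all three settings $\alpha<1/2$, so $z>0$. Substituting into (5) gives the first inequality. The second follows from the Gaussian tail bound $\alpha=1-\Phi(z)\le e^{-z^2/2}$. $\blacksquare$

## Appendix B: Proof of Proposition 1

Let $p_0$ be uniform. Let the reward be $1$ on every transition into state $1$, and $0$ otherwise. Write $e_i$ for the point mass at state $i$.

**Part 1.** With probability $\eta$, let every row equal $e_2$. Otherwise choose one pair $(s,a)$ uniformly, set its row to $e_1$, and set all other rows to $e_2$.

Each $\tilde p_{s,a}^\top r_{s,a}$ is then Bernoulli with mean $\beta=(1-\eta)/(SA)<1/2$. Its quantiles at all levels below $1-\beta$ are zero. Thus $\hat v=0$ and $\hat\rho=0$, and the right side of (3) vanishes when $\beta$ is replaced by $\beta'>\beta$.

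Let $\pi$ choose actions uniformly. In any model with a row equal to $e_1$, its first step earns expected reward $1/(SA)$, and later rewards are nonnegative. These models have total probability $1-\eta$. By (2), the left side of (3) is at least $1/(SA)>0$.

**Part 2.** Let all rows equal $e_2$ with probability $\eta$, and let all rows equal $e_1$ otherwise. Since $\alpha<\eta$, again $\hat v=0$. Every policy has return $1/(1-\gamma)$ with probability $1-\eta$ and return $0$ otherwise, so the left side of (3) is $1/(1-\gamma)$.

Each $\tilde p_{s,a}^\top\hat w_{s,a}$ is Bernoulli with mean $1-\eta\ge\beta$. Its quantiles at levels $1-\beta$ and $\alpha$ are $1$ and $0$ respectively, so the right side is also $1/(1-\gamma)$. $\blacksquare$
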